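# How Far Can Missing Data Push a Learner? Factorial Drift and the Ridge That Stops It

Claude

*Autonomous unpublished manuscript*

## Abstract

How far can a correct model be driven from the truth by nothing more than the order in which its features go missing? We answer this question for linear regression with small steps. For $d$ features with pairwise correlation $\mu$, the worst relative squared error of masked gradient descent is
$$d!\,\big(\mu(1-\sqrt{1-\mu})^2+o(1)\big)^d$$
for every nonzero true parameter. Scalar throttling leaves this value unchanged. The directional observability-aware law of Pylorof and Garcia, run on exact batch averages, has a sharp transition in its ridge $\epsilon$. Its worst relative squared error is at most $\mu^2d^2$ if $\epsilon\le1-\mu$, and exponential in $d$ otherwise. For general features we bound masked SGD in mean square under every mask sequence, with no excitation condition, and identify the optimal small-step constant.

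## 1 Introduction

A common response to a missing feature is to set it to zero and keep training. The corresponding parameter freezes, and the others adjust to a residual that contains the missing signal. Pylorof and Garcia (2026) view this as a loss of actuation. They argue that freezing promotes unjustified parameter motion, which they call hallucination, and they propose a scalar and a directional remedy.

Their stability bound assumes recurrent excitation and an a priori bounded closed-loop mismatch. It does not say how large hallucination can become, or whether either remedy reduces it. We determine both. We start the learner at the true parameter, keep the labels exact, and maximize its error over mask schedules fixed in advance.

For equicorrelated features, the correlation structure within each group of their first experiment, the outcome is as follows.

| Update law (small steps, exact batch averages) | Worst relative squared error |
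|---|---|
| masked, or scalar observability-aware | $d!\,(\mu(1-\sqrt{1-\mu})^2+o(1))^d$ |
| directional, $\epsilon>1-\mu$ | $e^{\Theta(d)}$ |
| directional, $\epsilon\le1-\mu$ | at most $\mu^2d^2$, asymptotically sharp |

The growth arises because a frozen coordinate stores error while the other coordinates are recharged. The exact base comes from the efficiency with which error can be spread from one coordinate over many. Most of our work goes into proving that no schedule does better.

## 2 A canonical excursion under missing data

### 2.1 Masked regression and three update laws

Let $y_t=\langle w^*,x_t\rangle$ with $w^*\ne0$. The vectors $x_t\in\mathbb R^d$, $d\ge2$, are independent, with $\mathbb E\,x_tx_t^{\mathsf T}=\Sigma\succ0$. Write $b=\Sigma w^*$ and $e=w-w^*$, and let $\mathbf u_k$ be the $k$th basis vector.

A mask is the set $M\subseteq[d]$ of observed features, identified with its diagonal $0/1$ matrix. Mask sequences are deterministic, so they carry no information about the samples. Masked SGD is
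$$w_{t+1}=w_t+\eta M_tx_t\big(y_t-\langle w_t,M_tx_t\rangle\big).\tag{1}$$

With exact batch averages, the actuation matrix is $A_t=M_t\Sigma M_t$ and the gradient is $\nabla\ell_t=A_tw_t-M_tb$. The scalar law takes the step $-\eta\nabla\ell_t/(\epsilon+\operatorname{tr}A_t)$. The directional law, with $\epsilon>0$ and $0<\beta<1$, is
$$S_t=\beta S_{t-1}+(1-\beta)A_t,\quad S_{-1}=0,\qquad w_{t+1}=w_t-\eta(\epsilon I+S_t)^{-1}\nabla\ell_t.\tag{2}$$

### 2.2 The hallucination radius

A *schedule* is a piecewise constant mask $M(\cdot)$ on $[0,\infty)$ with finitely many switches in bounded intervals. Set $M_t=M(\eta t)$ and let $\eta\to0$. The mean of (1) is Euler's scheme for the **masked flow**
$$\dot w=M(b-\Sigma Mw).\tag{3}$$
Since $S_t-A_t$ decays geometrically after each switch, (2) converges on bounded intervals to the **directional flow**
$$\dot w=(\epsilon I+M\Sigma M)^{-1}M(b-\Sigma Mw).\tag{4}$$

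Define the *hallucination radius*
$$R=\sup_{\text{schedules}}\ \sup_{t\ge0}\frac{\|e(t)\|}{\|w^*\|},\qquad w(0)=w^*,$$
for (3), and define $R_{\rm dir}$ in the same way for (4). The scalar law only rescales the time spent on each mask, so its radius is $R$. Both flows are nonexpansive, so another initialization changes the error by at most $\|e(0)\|$.

### 2.3 Freezing as storage

In both flows, the mask $M$ freezes the coordinates outside $M$ and imposes $\dot w_M=c^M-H^Mw_M$ with $H^M\succ0$. Consider any family of flows of this form.

Call $p\in\mathbb R^k$ *attainable* if, from every initial state, masks contained in $[k]$ can bring $(w_1,\dots,w_k)$ arbitrarily close to $p$. Let $\mathcal Z_k$ be the set of attainable points, with $\mathcal Z_0$ a single point. The *rest values* of coordinate $k$ are
$$\mathcal I_k=\Big\{\frac{c^M_k-\sum_{j\in M\setminus\{k\}}H^M_{kj}p_j}{H^M_{kk}}:\ p\in\mathcal Z_{k-1},\ k\in M\subseteq[k]\Big\},\qquad r_k=\operatorname{diam}\mathcal I_k.$$

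**Lemma 1 (storage).** *We have $\mathcal Z_{k-1}\times\mathcal I_k\subseteq\mathcal Z_k$. Consequently the radius is at least $r_k/(2\|w^*\|)$, and whenever $k\in M\subseteq[k]$,*
$$r_k\ge\sum_{j\in M\setminus\{k\}}\frac{|H^M_{kj}|}{H^M_{kk}}\,r_j.\tag{5}$$

*Proof.* See Appendix A.1.

For example, take unit variances, pairwise correlation $\mu$ and $w^*=\mathbf u_1$, so that only the first feature matters. In the masked flow, $w_2$ rests at $\mu$ when observed alone, and at $0$ when observed together with $w_1=1$. Then (5) gives $r_d\ge\mu^2(1+\mu)^{d-3}$ for $d\ge3$. At $\mu=0.6$ and $d=40$, this exceeds $10^7$.

## 3 Stability analyses

### 3.1 Boundedness without excitation

Our first bound allows the feature distribution to change with time, and hence with the mask.

**Assumption 1 (bounded moments).** The $x_t$ are independent. Each $\Sigma_t=\mathbb E\,x_tx_t^{\mathsf T}$ has spectrum in $[\lambda,\Lambda]\subset(0,\infty)$, and $\mathbb E\,\|x_t\|^2x_tx_t^{\mathsf T}\preceq FI$.

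For $a\in\mathbb R^d$ and $J\subseteq[d]$, write $a(J)=\sum_{i\in J}a_i$.

**Lemma 2 (invariant energy profile).** *Let $0\le q<1$, $K=1/(1-q)$, $\sigma\ge0$, and*
$$\mathcal P=\{a\ge0:\ a(J)\le(K^d-K^{d-|J|})\sigma\text{ for all }J\subseteq[d]\}.$$
*Suppose that $a\in\mathcal P$, that $a'\ge0$ agrees with $a$ outside $M$, and that $a'(M)\le q(a(M)+\sigma)$. Then $\mathcal P$ contains every nonnegative vector dominated by a convex combination of $a$ and $a'$.*

*Proof.* See Appendix A.2.

**Proposition 1 (optimal bound from the condition number).** *Put*
$$\rho=\frac{\Lambda-\lambda}{\Lambda+\lambda},\qquad q_\eta=\rho^2+\frac{2\eta F}{\Lambda+\lambda},\qquad K_\eta=\frac1{1-q_\eta},\qquad K_0=\frac{(\Lambda+\lambda)^2}{4\Lambda\lambda}.$$

*(a) Under Assumption 1, if $\eta\le2/(\Lambda+\lambda)$ and $q_\eta<1$, then for every mask sequence and every $t$, masked SGD satisfies*
$$(\mathbb E\|e_t\|^2)^{1/2}\le\|e_0\|+\sqrt{K_\eta^d-K_\eta}\;\|w^*\|.$$

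*(b) In (3), allow $\Sigma$, and with it $b=\Sigma w^*$, to depend on the mask, with spectrum in $[\lambda,\Lambda]$. The largest possible value of $R^2$ is exactly $K_0^d-K_0$.*

*Proof.* See Appendix A.3.

### 3.2 The factorial law

The extremal example in (b) changes the covariance along with the mask. We now fix the distribution, so that only the missingness varies.

**Assumption 2 (equicorrelated features).** $\Sigma=\lambda I+\mu\mathbf 1\mathbf 1^{\mathsf T}$, where $0<\mu<1$ and $\lambda=1-\mu$.

Set
$$\nu=\frac{1-\sqrt\lambda}{1+\sqrt\lambda}.$$
We call (3) with $b=0$ the *unforced* flow. It governs the difference of two trajectories with the same schedule.

**Lemma 3 (efficiency of spreading).** *Under Assumption 2:*

*(a) For each $i$, the matrix $D=I-(1-\nu)\mathbf u_i\mathbf u_i^{\mathsf T}$ satisfies $\langle Dv,\Sigma v\rangle\ge0$ for all $v$.*

*(b) Let $g_k$ be the supremum of $|\langle\mathbf 1,z\rangle|$ over states $z$ that the unforced flow in $\mathbb R^k$ can reach from $\mathbf u_k$. Then $g_k\ge1$ and $g_k^2\ge(\nu-o(1))k$.*

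*Proof.* See Appendix A.4.

Thus a fraction $\nu$ of the energy in one coordinate can be spread evenly over many, and by (a) no larger fraction can. The spread error then acts coherently on the next coordinate. Each new feature multiplies the storable energy by about $\mu^2\nu k$.

**Proposition 2 (factorial hallucination).** *Under Assumption 2, uniformly over $w^*\ne0$,*
$$\boxed{\ \lim_{d\to\infty}\Big(\frac{R^2}{d!}\Big)^{1/d}=\mu^2\nu=\mu\big(1-\sqrt{1-\mu}\big)^2.\ }$$

*Proof.* See Appendix A.5.

The full-view prediction error $\langle e,\Sigma e\rangle$ lies between $\lambda\|e\|^2$ and $d\|e\|^2$, so it obeys the same law.

### 3.3 A sharp ridge threshold for directional adaptation

**Proposition 3 (polynomial or exponential radius).** *For every $\Sigma$ with spectrum in $[\lambda,\Lambda]$,*
$$R_{\rm dir}^2\le\frac\Lambda\lambda\,d\,\Big(1+\frac\epsilon\lambda\Big)^{d+1}.\tag{6}$$
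*Under Assumption 2, moreover:*

*(a) If $\epsilon\le1-\mu$, every trajectory of (4) from $w^*$ satisfies $\|e(t)\|_\infty\le\mu\|w^*\|_1$. Hence $R_{\rm dir}\le\mu d$. For $w^*=\mathbf 1$, we have $R_{\rm dir}\ge\mu(d-1)$.*

*(b) If $\epsilon>1-\mu$, there are $c>0$ and $\gamma>1$, depending only on $\mu$ and $\epsilon$, such that $R_{\rm dir}\ge c\gamma^d$ for every $w^*\ne0$.*

*Proof.* See Appendix A.6.

The protection in (a) extends to positive step sizes, with the moving average retained, and holds for all time.

**Proposition 4 (the discrete law under block missingness).** *Let Assumption 2 hold, with $\epsilon\le1-\mu$, $\eta\le1$ and $w_0=w^*$. Suppose the masks are constant on consecutive blocks of at least $\tau$ steps, and*
$$\beta\Big(2\eta+\frac1\tau\Big)\le\frac{(1-\beta)\epsilon^2}{16\,d^{7/2}}.$$
*Then (2) satisfies $\|e_t\|_\infty\le2\mu\|w^*\|_1$ for all $t$.*

*Proof.* See Appendix A.7.

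This separates the methods on a common mask sequence. Take a schedule with finitely many switches on which the relative error of (3) exceeds $R/2$, and discretize it with a sufficiently small $\eta$. Masked gradient descent, and the mean of masked SGD, then exceed the factorially large error $R\|w^*\|/2$. The directional law with $\epsilon\le1-\mu$ never exceeds $2\mu d\|w^*\|$.

### 3.4 Special cases

**Nearly white features.** Good conditioning does not prevent exponential drift. Fix $0<\rho\le1/2$ and a power of two $n\in[16/\rho^2,32/\rho^2)$. Let $W$ be a symmetric Hadamard matrix of order $n$, and let $T$ be the adjacency matrix of a path on $m$ vertices. In dimension $d=mn$, put
$$\Sigma=I+\frac{\rho}{2\sqrt n}\,T\otimes W,\qquad w^*=\Sigma^{-1}\mathbf u_1.$$
Then $\|\Sigma-I\|\le\rho$.

For $k$ in the second group of $n$ coordinates, the masks $\{k\}$ and $\{1,k\}$ give $r_k\ge\rho/(2\sqrt n)$. By (5), this bound grows by a factor $\rho\sqrt n/2\ge2$ from each group to the next. Together with Proposition 1, this gives $\log R=\Theta(\rho^2d)$ as $m\to\infty$, with absolute constants.

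**Diagonal and block approximations.** Under Assumption 2, suppose the preconditioner keeps only $m$ diagonal blocks. Choose one coordinate per block, including one that maximizes $|b_i|$. On masks inside this set, the preconditioner is the scalar $1/(1+\epsilon)$. Step 1 of Appendix A.5 therefore gives a squared radius of at least
$$m!\,(\mu^2\nu-o(1))^m/d\qquad(m\to\infty).$$
These approximations lose the protection of Proposition 3(a), whatever the ridge.

### 3.5 Limits and scope

The radius is a worst case over an unlimited horizon. Along (3),
$$\tfrac{d}{dt}\|e\|^2=-2\langle Me,\Sigma Me\rangle+2\langle Me,\Sigma(I-M)w^*\rangle\le\tfrac\Lambda2\|w^*\|^2.$$
A factorial excursion therefore takes factorial time. Our lower bounds constrain guarantees that are uniform in time and in the schedule. They do not predict a typical short run.

The exact constants concern the small-step limit. Our directional guarantees use exact batch averages, and Proposition 4 needs long blocks. We prove nothing about the single-sample directional law or about nonlinear models.

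## 4 Related work

### 4.1 Observability-aware adaptation and recursive least squares

The update laws are those of Pylorof and Garcia (2026), whose comparison with masked SGD rests on a worked example and on experiments. At $\eta=1-\beta$, the directional law is recursive least squares with exponential resetting. Lai and Bernstein (2023) prove ultimate boundedness for a class containing that method, under persistent excitation and allowing regressor noise. Our bounds need no excitation, and the small-step bounds come with lower bounds that separate the methods.

### 4.2 Zero imputation and subnetwork training

Ayme et al. (2023) show that zero imputation under random masks acts as a regularizer. Genans and Scornet (2026) compute and reduce its gradient bias. Shulgin and Richtárik (2023) identify an irreducible bias of subnetwork training on quadratics, whose local step has the form (3). These analyses draw masks from a fixed distribution. We measure the effect of their order.

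### 4.3 Boundedness under arbitrary switching

The perceptron cycling theorem (Block and Levin, 1970) and the theorem of Meshulam (1996) show that certain inconsistent iterations stay bounded in any order. Bauschke and Tung (2025) extend the latter, and Harks (2026) gives quantitative bounds for related greedy dynamics. Finiteness of $R$ is in this tradition, and we borrow its induction on dimension. We know of no earlier determination of the growth of $R$, or of the ridge threshold.

### 4.4 Other borrowed ideas

$K_0$ is the Kantorovich constant, and $\mathcal P$ is a polymatroid. The recharging in Lemma 1 resembles algorithmic cooling (Schulman, Mor and Weinstein, 2005). The number $\nu$ is the maximal efficiency of a linear energy converter with coupling $\sqrt\mu$ (Kedem and Caplan, 1965). Maximum-norm contraction under arbitrary update orders goes back to Chazan and Miranker (1969).

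## 5 Conclusion

Masks fixed in advance cannot make small-step SGD diverge in mean square. With equicorrelated features they can still carry it factorially far from the truth, because frozen coordinates retain error. Directional adaptation reduces the relative distance to linear in $d$ exactly when its ridge does not exceed the smallest eigenvalue $1-\mu$. Whether this protection survives single-sample estimation of the Gramian remains open.

# APPENDIX

## A Proofs

### A.1 Proof of Lemma 1

Let $v\in\mathcal I_k$ arise from $p$ and $M$, and put $h=H^M_{kk}$. Repeat the following round:

1. Bring the first $k-1$ coordinates within $\tau$ of $p$, with $w_k$ frozen.
2. Apply $M$ for time $\tau$.

By Taylor's formula, one round changes $u=w_k-v$ to
$$u^+=(1-\tau h)u+O\big(\tau^2(1+|u|)\big),$$
uniformly in $u$ and $\tau\le1$. For small $\tau$, this gives $|u^+|\le(1-\tau h/2)|u|+C\tau^2$. After finitely many rounds, $|u|\le3C\tau/h$.

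Now freeze $w_k$ and approach any chosen point of $\mathcal Z_{k-1}$. Since $\tau$ is arbitrary, the inclusion follows.

By induction, all these sets are nonempty and $\mathcal I_1\times\dots\times\mathcal I_{k-1}\subseteq\mathcal Z_{k-1}$. For fixed $M$, the rest values arising from this product have diameter equal to the right side of (5). Finally, of any two rest values $v,v'$, one is at distance at least $|v-v'|/2$ from $w_k^*$. ∎

### A.2 Proof of Lemma 2

If $J\cap M=\emptyset$, then $a'(J)=a(J)$. Otherwise $|J\setminus M|\le|J|-1$, and
$$\begin{aligned}a'(J)&\le a(J\setminus M)+q\big(a(M)+\sigma\big)\\&=(1-q)\,a(J\setminus M)+q\big(a(J\cup M)+\sigma\big)\\&\le K^{-1}(K^d-K^{d-|J|+1})\sigma+(1-K^{-1})K^d\sigma\\&=(K^d-K^{d-|J|})\sigma.\end{aligned}$$
So $a'\in\mathcal P$. The set $\mathcal P$ is convex, and downward closed within the nonnegative orthant. ∎

### A.3 Proof of Proposition 1

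**Part (a).** Write $q=q_\eta$, $K=K_\eta$, $\bar\eta=2/(\Lambda+\lambda)$ and $\alpha=\eta/\bar\eta$. At step $t$, put $M=M_t$, $x=x_t$, $z=Mw_t-w^*$ and $T=I-\bar\eta\Sigma_t$. Then $\|T\|\le\rho$.

For $i\in M$ we have $z_i=e_{t,i}$ and $e_{t+1,i}=z_i-\eta x_i\langle x,z\rangle$. Given $z$, the latter has mean $(1-\alpha)z_i+\alpha(Tz)_i$. Bounding its variance by a second moment gives
$$\mathbb Ee_{t+1,i}^2\le(1-\alpha)\mathbb Ee_{t,i}^2+\alpha v_i,\qquad v_i=\mathbb E(Tz)_i^2+\eta\bar\eta\,\mathbb E\,x_i^2\langle x,z\rangle^2.$$
By Assumption 1, $v(M)\le q\,\mathbb E\|z\|^2$.

Let $s_i=(w_i^*)^2$, $\sigma=\|w^*\|^2$ and $a_i=\mathbb Ee_{t,i}^2+(K-1)s_i$. Define $a_i'=v_i+(K-1)s_i$ on $M$, and $a_i'=a_i$ elsewhere. Since
$$\mathbb E\|z\|^2=a(M)+\sigma-Ks(M)\qquad\text{and}\qquad qK=K-1,$$
we obtain $a'(M)\le q(a(M)+\sigma)$.

If $e_0=0$, then initially $a([d])=(K-1)\sigma\le(K^d-K^{d-1})\sigma$, so $a\in\mathcal P$. Lemma 2 keeps it there. The constraint for $J=[d]$ reads $\mathbb E\|e_t\|^2\le(K^d-K)\sigma$.

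The one-step estimate with $w^*=0$ shows that the homogeneous recursion does not increase the mean squared norm. Linearity and Minkowski's inequality then handle general $e_0$.

**Part (b).** The same argument without the variance term applies to Euler's scheme for (3). Passing to the limit gives $R^2\le K^d-K$, where now $K=K_0$.

For equality we may assume $K>1$. Take $w^*=\mathbf u_d$ and
$$p_k=\sqrt{(K-1)K^{k-1}}\quad(k<d),\qquad p_d=1+\sqrt{(K-1)(K^{d-1}-1)}.$$
Let $z^k=(p_1,\dots,p_k,0,\dots,0)-w^*$. Then $\|z^k\|^2=K^k$ for $k<d$, and $\|z^d\|^2=K^d-K$. Since $\rho^2=(K-1)/K$, we have $z_k^k=\rho\|z^k\|$ for every $k$.

Choose a reflection $Q_k$ with $Q_kz^k=\|z^k\|\mathbf u_k$. Give the mask $[k]$ the covariance $\frac{\Lambda+\lambda}2(I-\rho Q_k)$, and give all other masks any admissible covariance. This matrix has spectrum in $\{\lambda,\Lambda\}$, and its product with $z^k$ has $k$th entry zero. So $p_k$ is the rest value associated with $(p_1,\dots,p_{k-1})$ and $[k]$. By Lemma 1 and induction, $p$ is attainable. ∎

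### A.4 Proof of Lemma 3

**Part (a).** With $x=v_i$ and $y=\sum_{j\ne i}v_j$,
$$\langle Dv,\Sigma v\rangle\ge\lambda\nu x^2+\mu(\nu x+y)(x+y)=\nu x^2+\mu(1+\nu)xy+\mu y^2.$$
This equals $(\sqrt\nu\,x+\sqrt\mu\,y)^2$, because $\mu(1+\nu)^2=4\nu$.

**Part (b).** The initial state gives $g_k\ge1$.

Let $N=k-1$. For $1\le n\le N$, cycle rapidly through all masks consisting of $k$ and $n$ other coordinates. By the Lie product formula, the result converges to the flow of the averaged generator. That flow preserves states of the form $(-h,\dots,-h,W)$, on which
$$\dot W=-W+\mu nh,\qquad\dot h=\frac nN\big(\mu W-(\lambda+\mu n)h\big).$$
The ratio $x=h/W$ obeys
$$\dot x=\frac nN\big(\mu(1-nx)-\lambda x\big)+x(1-\mu nx).$$

Put $\vartheta=1/(1+\sqrt\lambda)$ and $n_0=\lceil N^{1/4}\rceil$, and take $N$ large. Starting at $(h,W)=(0,1)$, use $n=N,N-1,\dots,n_0$ in turn, each until $nx=\vartheta$. Throughout,
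$$\dot x\ge\frac{n\mu(1-\vartheta)}{2N},\qquad-W\le\dot W<0.$$
So $W$ stays positive and every stage ends. The first stage lasts $O(1/N)$ and ends with $W=1-O(1/N)$.

In all later stages $nx=\vartheta+O(1/n_0)$. Therefore
$$\frac{d(Nh^2)}{-d(W^2)}=\frac{nx\big(\mu(1-nx)-\lambda x\big)}{1-\mu nx}=\frac{\mu\vartheta(1-\vartheta)}{1-\mu\vartheta}+O(1/n_0)=\nu+O(1/n_0).$$
Nonexpansiveness gives $Nh^2\le1$, so at the end $W=n_0h/\vartheta=O(N^{-1/4})$. Integrating gives $Nh^2\ge\nu-o(1)$. The final state has $|\langle\mathbf 1,z\rangle|\ge Nh-W$, which proves (b). ∎

### A.5 Proof of Proposition 2

Step 1 proves the lower bound. Step 2 sets up an induction for the upper bound. Steps 3 and 4 show that a first violation would force a weighted energy to grow, and Step 5 rules this out.

#### Step 1: the lower bound

Relabel so that $|b_1|=\|b\|_\infty\ge\lambda\|w^*\|/\sqrt d$. We have $b_1\in\mathcal I_1$, and both $b_2$ and $b_2-\mu b_1$ lie in $\mathcal I_2$. Hence $r_2\ge\mu|b_1|$.

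Take $v,v'\in\mathcal I_k$ and $p\in\mathcal Z_{k-1}$. By Lemma 1, $(p,v)$ and $(p,v')$ are attainable. Run both through the same finite schedule of masks in $[k]$. By continuity the endpoints are attainable. They differ by $(v-v')z$, where $z$ is the endpoint of the unforced flow from $\mathbf u_k$.

Under the mask $[k+1]$, the two endpoints give rest values that differ by $\mu|v-v'|\,|\langle\mathbf 1,z\rangle|$. Thus $r_{k+1}\ge\mu g_kr_k$, and
$$R\ge\frac{\mu\lambda}{2\sqrt d}\prod_{k=2}^{d-1}\mu g_k.$$
Lemma 3(b) gives $R^2\ge d!\,(\mu^2\nu-o(1))^d$.

#### Step 2: the inductive claim and a value function

Fix $\theta\in(\mu^2\nu,1)$ and $\delta\in(0,1)$ with $\mu^2(\nu+3\delta)<\theta$. Let $k_0\ge6$ be large, depending only on $\mu,\theta,\delta$. Define $P_0=1$ and
$$P_{k+1}=\begin{cases}(k_0/\lambda^2+2)P_k,&k<k_0,\\ \theta kP_k,&k\ge k_0.\end{cases}$$
For all $k$, we then have $P_{k+1}>2P_k$ and $P_{k+1}\ge\theta kP_k$.

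We claim that every trajectory of (3) in dimension $d$, with any initial state and any $\|b\|\le1$, satisfies
$$\|w(t)\|^2\le\|w(0)\|^2+P_d.\tag{7}$$
Since $\|\Sigma\|\le d$, rescaling gives $R\le2+d\sqrt{P_d}$. As $(P_d/d!)^{1/d}\to\theta$, this will prove the upper bound.

We prove (7) by induction on $d$, the case $d=0$ being trivial. Let $C\subset[d]$ have size $j<d$. Let $V_C(x)$ be the supremum of $\|w_C(t)\|^2$ over $t\ge0$ and schedules of masks in $C$, starting at $w_C(0)=x$.

As a supremum of squared norms of affine maps, $V_C$ is convex. It does not increase along a trajectory while the mask lies in $C$. By the induction hypothesis,
$$0\le\Delta_C(x):=V_C(x)-\|x\|^2\le P_j.$$

If $\xi$ is a subgradient of $V_C$ at $x$, these bounds give $\langle\xi-2x,y\rangle\le\|y\|^2+P_j$ for all $y$. Taking $y=(\xi-2x)/2$ yields $\|\xi-2x\|\le2\sqrt{P_j}$. Hence $\Delta_C$ is $2\sqrt{P_j}$-Lipschitz.

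#### Step 3: a first violation requires spread energy

Sort the numbers $w_i^2$ as $a_1\le\dots\le a_d$. Put
$$L_k=\sum_{i\le k}a_i,\qquad U_k=\sum_{i>k}a_i.$$
Fix $c>\|w(0)\|^2+P_d$. It suffices to show that $U_k+P_k<c$ at all times, for all $0\le k\le d$.

These inequalities hold initially. Suppose $t_1$ is the first time that one becomes an equality, at index $k$. Necessarily $k<d$. Comparing with the other indices at $t_1$ gives
$$L_k\le P_k,\qquad a_{k+1}+\dots+a_j\ge P_j-P_k\quad(k<j\le d).\tag{8}$$
In particular $a_{k+1}>L_k$, so the set $T$ of the $d-k$ coordinates of largest modulus is constant near $t_1$.

Let $M$ be the mask just before $t_1$. It meets $T$, since otherwise $U_k$ would be constant there. At $t_1$, put
$$u=w_{T\cap M},\qquad m=\sum_{i\in M\setminus T}w_i.$$
The left derivative of $U_k$ is nonnegative, so
$$\lambda\|u\|^2+\mu\langle\mathbf 1,u\rangle\big(\langle\mathbf 1,u\rangle+m\big)\le\|u\|.\tag{9}$$
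Since $m^2\le kP_k$, we get $\lambda\|u\|^2\le kP_k/4+\|u\|$. Young's inequality then gives
$$\|u\|^2\le(k+1)P_k/\lambda^2.$$

If $k<k_0$, this contradicts $\|u\|^2\ge P_{k+1}-P_k$. So $k\ge k_0$. If $u$ has at least two entries, (8) gives $\|u\|^2\ge(\theta^2k(k+1)-1)P_k$, again a contradiction for large $k_0$.

Thus $u$ is a scalar, and (9) gives $|u|\le\mu|m|+1$. Using $|m|\le\sqrt{a_k}+\sqrt{kL_{k-1}}$ and (8), we find
$$\sqrt{(\theta k-1)P_k}\le\mu\sqrt{kL_{k-1}}+2\sqrt{P_k}.$$
For large $k_0$, this implies
$$L_{k-1}(t_1)>(\nu+3\delta)P_k.\tag{10}$$

#### Step 4: spread energy requires a weighted gain

Let $\nu'=\nu+\delta(1-\nu)$, and define
$$\Psi=\|w\|^2-(1-\nu')a_k=L_{k-1}+\nu'U_{k-1}+(1-\nu')U_k.$$
Let $t_0$ be the last time before $t_1$ with $L_{k-1}\le\delta P_k$. Then
$$\Psi(t_0)\le\delta P_k+\nu'c+(1-\nu')(c-P_k)\le c-P_k+(\nu+2\delta)P_k.$$
If there is no such time, take $t_0=0$. The final bound still holds, because $\Psi(0)<c-P_d$.

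On the other hand, $\Psi(t_1)\ge c-P_k+L_{k-1}(t_1)$. By (10),
$$\Psi(t_1)-\Psi(t_0)>\delta P_k,\qquad\text{while }L_{k-1}\ge\delta P_k\text{ on }[t_0,t_1].\tag{11}$$

#### Step 5: the weighted gain is impossible

At every time in $[t_0,t_1]$, either $a_{k-1}\ge\delta P_k/2$ or $a_{k-2}\ge\delta P_k/(2k)$. Take $j=k-2$ in the first case and $j=k-3$ otherwise. The inequality $P_{i+1}\ge\theta iP_i$ gives
$$a_{j+1}\ge4\ell^2,\qquad\ell:=c_1k\sqrt{P_j},\qquad c_1:=\sqrt{\delta\theta^3}/8.$$

Divide $[t_0,t_1]$ into consecutive epochs. At the start of each, choose $j$ and $\ell$ as above, and let $C$ consist of $j$ coordinates of smallest modulus. The epoch ends when a coordinate outside $C$ first has modulus $\ell$, or at $t_1$. Velocities are bounded on $[t_0,t_1]$, so there are finitely many epochs.

Within an epoch, $G=\Psi+\Delta_C(w_C)$ is Lipschitz in time. Write $v=Mw$ for the current mask $M$. We bound $\dot G$ almost everywhere in two cases.

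*Case 1: $\|v\|<\ell$.* Every moving coordinate has modulus below $\ell$, so $M\subseteq C$. Also $a_k\ge a_{j+1}\ge\ell^2$, so $a_k$ is locally constant. Therefore $\dot G=\frac d{dt}V_C(w_C)\le0$.

*Case 2: $\|v\|\ge\ell$.* Put $X=\langle v,\Sigma v\rangle^{1/2}\ge\sqrt\lambda\,\ell\ge1$. At almost every time, $\dot a_k=\frac d{dt}w_i^2$ for some $i$. Let $D$ be the matrix of Lemma 3(a) for this $i$. Then
$$\dot\Psi=2\big\langle((1-\delta)D+\delta I)v,\ b-\Sigma v\big\rangle\le-2\delta X^2+2X/\sqrt\lambda.$$
Because $\Sigma$ has unit diagonal, Cauchy–Schwarz bounds each entry of $\Sigma v$ by $X$ in modulus. Each coordinate thus has speed at most $2X$, and $\|\dot w_C\|\le2\sqrt kX$. By Step 2,
$$\dot G\le-2\delta X^2+2X/\sqrt\lambda+4\sqrt{kP_j}\,X\le-\delta X^2.$$
The last inequality holds for large $k_0$, since $X\ge\sqrt\lambda\,c_1k\sqrt{P_j}$.

So $G$ is nonincreasing. Since $0\le\Delta_C\le P_j$, the function $\Psi$ gains at most $P_j$ in any epoch.

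In each epoch but the last, a coordinate outside $C$ travels a distance of at least $\ell$, entirely during times of Case 2. Over those times $\int X\ge\ell/2$, and hence $\int X^2\ge\sqrt\lambda\,\ell^2/2$. For large $k_0$, $G$ therefore falls by at least $P_j$, and $\Psi$ has no net gain.

Summing over epochs gives
$$\Psi(t_1)-\Psi(t_0)\le P_{k-2}\le\delta P_k,$$
which contradicts (11). This proves (7). Letting $\theta\downarrow\mu^2\nu$ completes the proof. ∎

### A.6 Proof of Proposition 3

**The general bound.** Under the mask $M$, the flow (4) reads $\dot e_M=-He_M+f$, where
$$H=(\epsilon I+\Sigma_{MM})^{-1}\Sigma_{MM},\qquad f=(\epsilon I+\Sigma_{MM})^{-1}\Sigma_{MM^c}w^*_{M^c}.$$
We have $\|I-H\|\le q:=\epsilon/(\epsilon+\lambda)$. Positivity of the Schur complement gives $\|\Sigma_{MM}^{-1/2}\Sigma_{MM^c}\|^2\le\Lambda$. Hence $\|f\|^2\le(\Lambda/\lambda)\|w^*\|^2$.

An Euler step with $\eta\le1$ is a convex combination of $e_M$ and $e'_M=(I-H)e_M+f$. By convexity,
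$$\|e'_M\|^2\le q\|e_M\|^2+\frac{\|f\|^2}{1-q}.$$
Apply Lemma 2 to the squared coordinates of $e$, with
$$K=1+\frac\epsilon\lambda,\qquad\sigma=\frac{\Lambda\|w^*\|^2}{\lambda q(1-q)}.$$
This gives $\|e\|^2\le(K^d-1)\sigma\le dqK^d\sigma$. Passing to the limit proves (6).

**Part (a).** Under Assumption 2, let $n=|M|$ and $m=\mu/(\epsilon+\lambda+n\mu)$. Direct inversion gives
$$H=\frac{\lambda I+\epsilon m\mathbf 1\mathbf 1^{\mathsf T}}{\epsilon+\lambda},\qquad f=m\Big(\sum_{j\notin M}w_j^*\Big)\mathbf 1.$$
The margin of diagonal dominance is
$$\omega:=H_{ii}-\sum_{j\ne i}H_{ij}=\frac m\mu\Big(1+\frac{(n-1)\mu(\lambda-\epsilon)}{\epsilon+\lambda}\Big).\tag{12}$$

If $\epsilon\le\lambda$, then $\omega\ge m/\mu$, so $|f_i|\le\omega\mu\|w^*\|_1$. For $i\in M$, an Euler step with $\eta\le1$ satisfies
$$|e_i^+|\le(1-\eta H_{ii})|e_i|+\eta(H_{ii}-\omega)\|e\|_\infty+\eta\omega\mu\|w^*\|_1.\tag{13}$$
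It therefore preserves the bound $\|e\|_\infty\le\mu\|w^*\|_1$, and so does the flow.

Singleton masks bring $w$ arbitrarily close to $b$. For $w^*=\mathbf 1$, the error there is $\mu(d-1)\mathbf 1$.

**Part (b).** Relabel so that $|b_1|=\|b\|_\infty$. For $k\ge2$, the mask $\{k\}$ has rest value $b_k$. With $w_1=b_1$, the mask $\{1,k\}$ has rest value $(1+\epsilon)(b_k-\mu b_1)/(1+\epsilon-\mu^2)$. Hence
$$r_k\ge\frac{\mu(1+\epsilon-\mu)}{1+\epsilon-\mu^2}\,|b_1|\ge\frac{\mu|b_1|}2.$$

Since $\epsilon>\lambda$, we can fix $n$ so that (12) is negative. For masks of size $n$, we then have $\gamma_0:=\sum_{j\ne i}H_{ij}/H_{ii}>1$. For $k>n$, apply (5) to the mask $\{k-n+1,\dots,k\}$:
$$r_k\ge\gamma_0\min_{k-n<j<k}r_j.$$
By induction, $r_d\ge\frac12\mu|b_1|\,\gamma_0^{\lfloor(d-2)/(n-1)\rfloor}$. Since $|b_1|\ge\lambda\|w^*\|/\sqrt d$, any $\gamma\in(1,\gamma_0^{1/(n-1)})$ works. ∎

### A.7 Proof of Proposition 4

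Let $X=2\mu\|w^*\|_1$, and assume inductively that $\|e_s\|_\infty\le X$ for $s\le t$. Then $\|\nabla\ell_s\|\le2d^{3/2}X$. Also $0\preceq A_s,S_s\preceq dI$.

Step $s$ of (2) is the Euler step of (4) plus
$$\xi_s=-\eta(\epsilon I+A_s)^{-1}(A_s-S_s)(\epsilon I+S_s)^{-1}\nabla\ell_s.$$
Fix a coordinate $i$, and define $n_s\ge1$ as follows.

- If $i\in M_s$, let $n_s$ be the position of $s$ in its block. Then $\|A_s-S_s\|\le d\beta^{n_s}$.
- If $i\notin M_s$, let $n_s$ be the number of steps since $i$ was last observed, or $\infty$ if it never was. Row $i$ of $A_s$ vanishes, and row $i$ of $S_s$ has norm at most $d\beta^{n_s}$.

In both cases, $|\xi_{s,i}|\le\eta LX\beta^{n_s}$ with $L=2d^{5/2}/\epsilon^2$.

Let $\zeta_s=1-|e_{s,i}|/X$, which is nonnegative for $s\le t$. By (12), $\omega\ge1/(2d)$. Since $H_{ii}\le1$, (13) gives
$$\zeta_{s+1}\ge\begin{cases}(1-\eta)\zeta_s+\eta/(4d)-\eta L\beta^{n_s},&i\in M_s,\\ \zeta_s-\eta L\beta^{n_s},&i\notin M_s.\end{cases}$$
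Let $N_s$ count the steps in $(s,t]$ at which $i$ is observed. Unrolling from $\zeta_0=1$ yields
$$\zeta_{t+1}\ge\frac1{4d}-\eta L\sum_{s\le t}\beta^{n_s}(1-\eta)^{N_s}.$$

Group each block in which $i$ is observed with the unobserved stretch that follows it. Each group has $\sum\beta^{n_s}\le2\beta/(1-\beta)$. Number the groups backwards from $0$. In group $j\ge1$ we have $N_s\ge(j-1)\tau$.

Using $(1-\eta)^\tau\le1/(1+\eta\tau)$, we conclude that
$$\zeta_{t+1}\ge\frac1{4d}-\frac{2L\beta}{1-\beta}\Big(2\eta+\frac1\tau\Big)\ge0.$$
This holds for every $i$, which closes the induction. ∎
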